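# Coherent Reporting in Online A/B Testing: When Nonnegative Weights Rule Out Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimentation platforms publish adjusted group means for many metrics and user segments. CUPED adjusts each number separately, so the published numbers can contradict one another. A natural remedy is to compute all of them from one reweighted or imputed population. We determine when this is compatible with variance reduction. The setting is a finite platform of $N$ users, $M$ bounded metrics, and a fixed number of completely randomized arms of size proportional to $N$.

Our main result concerns a binary metric broken down by $M\gg N$ random segments, with $\log M=o(N)$. Consider any report built from nonnegative weights whose group means have worst-case mean squared error $o(N^{-1}\log(M/N))$. Averaged over segments and over independent Bernoulli outcomes, it is asymptotically no more accurate than the unadjusted means, for group means and treatment effects alike. This holds even where CUPED removes 99% of the variance.

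We also find two sharp thresholds, in the worst case over families of metrics. A single population can match CUPED's variance for every group mean, up to $o(1/N)$, if and only if $M=o(N)$. A report that only has to add up can do so if and only if $\log M=o(N)$. For $M\ge N^{1+\epsilon}$ with $\log M=o(N)$, a single population can match CUPED on average, at a necessary and sufficient worst-case inflation of order $\log M$ on individual metrics.

## 1 Introduction

CUPED reduces the variance of an A/B test by subtracting the part of a metric that its pre-experiment value explains [7]. Its design-based theory for one metric is well understood [12]. Zhang et al. [20] carry that theory to multi-arm and two-stage experiments, and show that covariates from outside the compared arms improve precision. They also stress that platforms must publish adjusted *group means*, and they measure the cost of one presentational demand, that the control mean should not move.

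A more basic demand is that the published means be true of some population. Revenue by channel should sum to total revenue, and no combination of entries should imply a negative number of buyers. Unadjusted means satisfy every such constraint. Metric-by-metric CUPED need not.

Several methods restore consistency by producing one distribution from which every number is computed. Examples are calibration with nonnegative weights [8], targeted maximum likelihood [17], and its extension to many parameters at once [6]. Irish, Zubizarreta and Luedtke [10] use one set of balancing weights for many estimands and examine the coherence of marginal and subgroup estimates. Regression adjustment, by contrast, implicitly uses weights that can be negative [4]. We ask whether those negative weights can always be avoided.

The closest impossibility results answer different questions. Robins and Ritov [16] and Mou, Wainwright and Bartlett [14] limit variance reduction when the outcome regression is too hard to learn. In our main example it is known. Bickel and Ritov [2] show that a rate-optimal nonparametric estimator cannot also be efficient for all bounded linear functionals. We ask for no accuracy beyond the listed metrics. Abowd et al. [1] prove that nonnegative microdata cost a logarithmic factor in per-query error under differential privacy. Our setting has no privacy constraint, and the raw sample is itself a valid answer. The question is whether any valid answer improves on it.

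Our contributions are the following. All assume bounded metrics and arms of size proportional to $N$.

- **Impossibility.** For retention broken down by many random segments, a single population gives no variance reduction on average, unless some group mean suffers a logarithmic inflation of its worst-case error. The result covers biased, nonlinear and randomized methods.
- **Two sharp thresholds.** In the worst case over families of metrics:
  - a single population can match CUPED on every group mean exactly when $M=o(N)$;
  - a report satisfying all linear identities can do so exactly when $\log M=o(N)$.
- **The price in between.** If a single population must match CUPED on average, the best worst-case inflation factor lies asymptotically between $2(1-q)^2\log(M/N)$ and $2\log M$, where $q$ is the arm's share of the platform.

## 2 Preliminaries

### 2.1 Design-Based Framework

Disjoint arms $S_0,\dots,S_K$ of fixed sizes $n_0,\dots,n_K$ are drawn uniformly at random from $N$ users. Any remaining users do not take part. This covers multi-arm experiments and two-stage sampling.

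**Condition 1.** The number $K\ge1$ is fixed, and each share $q_k=n_k/N$ converges to a positive limit.

A *dashboard* consists of a known compact set $\mathcal Y\subset[-1,1]^M$ of possible user records, together with known pre-experiment records $X_1,\dots,X_N\in\mathcal Y$. Each coordinate is a *metric*. A *population* is a fixed array of potential outcomes $Y_i(k)\in\mathcal Y$. We observe $Y_i(k)$ for $i\in S_k$. The targets are the group means
$$\mu_k=N^{-1}\sum_{i=1}^N Y_i(k)$$
and their differences.

A bar with a set as subscript denotes an average over that set. For a fixed population, $\operatorname{mse}$ and $\operatorname{var}$ refer to the assignment and any auxiliary randomness. Constants $C$ do not depend on $N$, the dashboard or the population.

### 2.2 CUPED Overview

For metric $j$ in arm $k$, CUPED with coefficient $\theta$ reports
$$\overline Y_{S_k,j}-\theta\,(\overline X_{S_k,j}-\overline X_j),$$
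where $\overline X_j$ is the platform mean. With the best coefficient its variance is
$$v_{kj}=\Big(\frac1{n_k}-\frac1N\Big)V_{kj},\qquad V_{kj}=\min_{\alpha,\theta}\frac1{N-1}\sum_{i=1}^N\big(Y_{ij}(k)-\alpha-\theta X_{ij}\big)^2 .$$
This is our benchmark.

### 2.3 Coherent Reports

A *report* is a collection of estimates $\widehat\mu_k\in\mathbb R^M$. It may use the dashboard, the data from all arms and auxiliary randomness. Treatment effects are reported as differences of these estimates. We distinguish two levels of coherence.

**Additive reports.** Each $\widehat\mu_k$ lies in the affine hull of $\mathcal Y$. Every linear identity that holds for all records then holds for the report.

**Realizable reports.** Each $\widehat\mu_k$ lies in the convex hull of $\mathcal Y$, so it is the mean of some distribution of possible records. Unadjusted means, normalized nonnegative weighting, imputation of possible records and Bayesian posterior means are all realizable.

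The worst-case cost of realizability is
$$\Delta_{\rm real}=\sup_{\text{dashboards}}\ \inf_{\text{realizable reports}}\ \sup_{\text{populations}}\ \max_{k,j}\ N\big\{\operatorname{mse}(\widehat\mu_{kj})-v_{kj}\big\}_+ ,$$
where the dashboards have $M=M_N$ metrics. Define $\Delta_{\rm add}$ in the same way for additive reports.

## 3 Nonnegative Weights with Many Segments

Suppose users $1,\dots,D$ were active before the experiment, and let $y_i(k)\in\{0,1\}$ indicate that user $i$ stays active under arm $k$. There are $J$ ways of splitting these users in two, recorded in a $D\times J$ sign matrix $a=(a_{ij})$. The *retention dashboard* shows overall retention as metric $0$, and the contrast between the two sides of split $j$ as metric $j$. Thus $M=J+1$ and
$$X_i=(1,a_{i1},\dots,a_{iJ}),\qquad Y_i(k)=y_i(k)X_i,\qquad \mathcal Y=\{0,X_1,\dots,X_D\},$$
with $X_i=0$ for $i>D$. Only populations of this form are used in this section. A realizable report can be written as $\widehat\mu_k=\sum_{i\le D} w_{ki}X_i$ with $w_{ki}\ge0$.

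**Condition 2.** We have $D\to\infty$ and $J/D\to\infty$. The columns of $a$ are uniform on $\{\pm1\}^D$ and pairwise independent, and $\|J^{-1}aa^\top-I\|\to0$ in probability, in operator norm.

Lemma A.1 verifies this condition in two cases:

- (a) the signs are independent and $J/D\to\infty$;
- (b) users have $d$ independent uniform binary attributes, the splits are all $J=\binom dr$ interactions of a fixed order $r$, and $J/(D\log D)\to\infty$.

The matrix is drawn once and is known to the analyst. "For typical segments" means along any sequence of matrices from a suitable sequence of events whose probabilities tend to one.

Fix a retention rate $\rho\in(0,1)$. Let $E_0$ average over the design and over independent Bernoulli$(\rho)$ values of all $y_i(k)$. Let $\tau$ be one group mean $\mu_k$ or one treatment effect $\mu_k-\mu_{k'}$. Write $\widehat\tau$ for its reported value and $\overline\tau$ for its unadjusted estimate, and put
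$$\mathcal R(\widehat\tau)=\frac1J\sum_{j=1}^J E_0(\widehat\tau_j-\tau_j)^2 .$$

**Theorem 3.1.** *Assume Conditions 1 and 2, with $D=N$ and $\log J=o(N)$. For typical segments, every realizable report with*
$$\sup_{\text{populations}}\ \max_{k,j}\ \operatorname{mse}(\widehat\mu_{kj})=o\Big(\frac{\log(J/N)}N\Big)\tag{1}$$
*satisfies*
$$\mathcal R(\widehat\tau)\ge(1-o(1))\,\mathcal R(\overline\tau).\tag{2}$$
*CUPED with coefficient $\rho$ satisfies (1) and has $\mathcal R\le(1-\rho+o(1))\,\mathcal R(\overline\tau)$.*

Requirement (1) is weak. It allows any constant multiple of $1/N$, and even a bias of larger order than the standard error. With $\rho=0.99$, CUPED removes 99% of the variance, while a realizable report obeying (1) removes none. This is so even if the analyst knows $\rho$.

To see the mechanism, note that CUPED gives user $i$ the weight
$$\rho/N+\mathbb 1(i\in S_k)\,(y_i(k)-\rho)/n_k,$$
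which is negative for a sampled user who leaves. An accurate report must respond to a real change in any one split, and there are too many splits to treat individually. The proof shows that nonnegative weights can then respond strongly enough only by concentrating on the arm's own retained users. Asymptotically no weight is left for other arms or for nonparticipants.

One might try to escape by inventing users with attribute profiles that nobody has. With enough attributes this also fails.

**Theorem 3.2.** *Assume Condition 1. Take case (b) with $D=N$, $r=2$ and $d\ge N^3$, and enlarge $\mathcal Y$ to contain the records of all $2^d$ attribute profiles. For typical segments, (2) holds for every realizable report whose group means have worst-case mean squared error $o(N^{-1}\log N)$.*

In summary, on these dashboards negative weights are necessary for variance reduction that keeps every group mean accurate.

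## 4 The Threshold for Realizable Reports

The obstruction above needs many metrics. The next theorem says exactly how many.

**Theorem 4.1.** *Under Condition 1, $\Delta_{\rm real}\to0$ if and only if $M/N\to0$. When $M/N\to0$, the benchmark is attained up to $o(1/N)$ by an exactly unbiased report. It is a weighted mean of each arm's outcomes, with nonnegative weights that do not depend on the outcomes.*

Lei and Ding [11] and Lu, Yang and Wang [13] study regression adjustment with a growing number of covariates, using signed weights. Our construction also starts from a regression on all $M$ covariates. It truncates the weights after a symmetrization step, so that truncation creates no bias.

In summary, one weight per user suffices when the number of metrics is small relative to the experiment. Otherwise no realizable method matches CUPED on every dashboard.

## 5 Additive Reports

A platform may only need its numbers to add up. Least-squares reconciliation achieves this, but its optimal form uses the error covariance matrix [19], which is hard to estimate when $M\gg N$. We instead reconcile user-level predictions, adapting the defensive forecasting argument of Chernov and Vovk [5].

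**Theorem 5.1.** *Under Condition 1, $\Delta_{\rm add}\to0$ if and only if $\log M=o(N)$. In that case, put $\epsilon_N=\sqrt{\log(2M)/N}$. For large $N$, every dashboard has an exactly unbiased additive report such that, for every population, metric and pair of arms,*
$$\operatorname{var}(\widehat\mu_{kj})\le v_{kj}+\frac{C\epsilon_N}N,\qquad
\operatorname{var}(\widehat\mu_{kj}-\widehat\mu_{k'j})\le\frac{V_{kj}}{n_k}+\frac{V_{k'j}}{n_{k'}}+\frac{C\epsilon_N}N .$$

The leading term of the second bound is the quantity targeted by the usual post-CUPED variance estimator [20]. In summary, linear identities are asymptotically free for any subexponential number of metrics. The loss in Theorem 3.1 comes from the inequality constraints.

## 6 The Price of Realizability

Between the two thresholds, a realizable report can recover the average gain of CUPED by giving up (1). For a fixed arm $k$, consider the guarantees
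$$\frac1M\sum_j\operatorname{mse}(\widehat\mu_{kj})\le\frac1M\sum_jv_{kj}+o\Big(\frac1N\Big),\qquad
\operatorname{mse}(\widehat\mu_{kj})\le\Lambda\,\frac{V_{kj}+o(1)}{n_k},\tag{3}$$
required uniformly over populations and metrics. The factor $\Lambda$ measures the harm to the worst metric.

**Theorem 6.1.** *Assume Condition 1, $M/N\to\infty$ and $\log M=o(N)$.*

1. *Every sequence of dashboards admits realizable reports satisfying (3) with $\Lambda=2\log M$.*
2. *For every $\epsilon>0$ there is a sequence of dashboards on which realizable reports satisfying (3) must have $\Lambda\ge\{2(1-q_k)^2-\epsilon\}\log(M/N)$ for large $N$.*

For $M\ge N^{1+\epsilon}$ the price is therefore of order $\log M$. When $\log M/\log N\to\infty$, the two constants differ only by the factor $(1-q_k)^2$, which is close to one for the small arms typical of two-stage sampling.

## 7 Conclusions

The cost of coherent reporting depends on the number of metrics and on the kind of coherence required.

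- **Few metrics.** If $M=o(N)$, one set of nonnegative weights is unbiased and asymptotically as precise as CUPED on every group mean.
- **Many metrics that must add up.** If $\log M=o(N)$, reconciled predictions preserve every linear identity at no first-order cost.
- **Many metrics from one population.** If $M\gg N$ and $\log M=o(N)$, there are dashboards on which the platform must give up the average variance reduction or accept a logarithmic inflation for some metric.

These results have limits. The thresholds are worst-case statements, and the guarantees are on an absolute scale, so they say little about very rare segments. The lower bounds require accurate group means and do not apply to a platform that publishes only differences. We do not treat vanishing arm shares, and we do not close the gap between the two bounds of Theorem 6.1.

## References

1. J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021.
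2. P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.
3. L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
4. A. Chattopadhyay and J. Zubizarreta. On the implied weights of linear regression for causal inference. *Biometrika*, 2023.
5. A. Chernov and V. Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.
6. B. Cho, Y. Mukhin, K. Gan and I. Malenica. Kernel debiased plug-in estimation. *ICML*, 2024.
7. A. Deng, Y. Xu, R. Kohavi and T. Walker. Improving the sensitivity of online controlled experiments by utilizing pre-experiment data. *WSDM*, 2013.
8. J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
10. K. Irish, J. Zubizarreta and A. Luedtke. Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638, 2026.
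11. L. Lei and P. Ding. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 2021.
12. W. Lin. Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.*, 2013.
13. X. Lu, F. Yang and Y. Wang. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.*, 2025.
14. W. Mou, M. Wainwright and P. Bartlett. Off-policy estimation of linear functionals. arXiv:2209.13075, 2022.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
16. J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
17. M. van der Laan and D. Rubin. Targeted maximum likelihood learning. *Int. J. Biostat.*, 2006.
18. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
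19. S. Wickramasuriya, G. Athanasopoulos and R. Hyndman. Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA*, 2019.
20. Y. Zhang, B. Wan, Y. Qin, J. Ma and Y. Guo. Ensuring trustworthy online A/B testing: Addressing five key questions on CUPED. arXiv:2606.18750, 2026.

## A Appendix

We begin with three lemmas. Throughout, we use Theorem 4 of [9]: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. In particular, the Hoeffding and Bernstein inequalities hold for simple random samples.

**Lemma A.1.** *If $D\to\infty$, cases (a) and (b) satisfy Condition 2.*

**Proof.** Distinct nonempty products of independent uniform signs are uniform and pairwise independent. So only the norm condition needs proof.

In case (a), the singular values of $a$ are $\sqrt J+O(\sqrt D)$ with probability tending to one [18, Theorem 5.39].

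In case (b), the rows $a_i$ are independent and isotropic, with norm $\sqrt J$. For such rows, Theorem 5.62 of [18] gives
$$E\|J^{-1}aa^\top-I\|\le C\sqrt{\frac{\kappa\log D}J},\qquad \kappa=E\max_i\sum_{i'\ne i}\frac{\langle a_i,a_{i'}\rangle^2}J .$$
Given $a_i$, the summands are independent with mean one. Their second moments are at most $9^r$, by Bonami's inequality $Ef^4\le9^r(Ef^2)^2$ for polynomials of degree $r$ in independent signs [15]. Bounding the maximal deviation by the root of the summed variances gives $\kappa\le(1+3^r)D$. ∎

The next lemma is the main step. Its change of measure is in the spirit of constrained risk inequalities [3] and of [1]. Here the likelihood ratios are averaged over all splits and then tested against nonnegativity.

Fix an arm and drop its index. Put $\ell=\log(J/D)$, assume $\ell=o(D)$, and define
$$\lambda=\Big(\frac1\ell+\frac\ell D\Big)^{1/4},\quad s^2=\frac{2\ell}{1+4\lambda},\quad \sigma^2=\frac{\rho(1-\rho)D}{qN^2},\quad \delta=\frac{s\sigma N}{\rho D}.$$
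Then $\lambda\to0$, $\lambda s\to\infty$ and $\delta=o(\lambda)$. Constants may now depend on $\rho$.

Let $P_j$ differ from the reference law $P_0$ only in that, for this arm, $y_i$ has success probability $\rho(1+\delta a_{ij})$. Let $\mathcal C=\{i\in S:i\le D,\ y_i=1\}$ be the arm's retained users. For a realizable report with weights $w$, write $w(\mathcal C)=\sum_{i\in\mathcal C}w_i$ and set
$$\omega=\frac N{\rho D}E_0\,w(\mathcal C),\qquad R^2=\max_{1\le j\le J}\max\big\{E_0(\widehat\mu_j-\mu_j)^2,\ E_j(\widehat\mu_j-\mu_j)^2\big\}.$$
Since $V_j\le(N-1)^{-1}\sum_{i\le D}(y_i-\rho)^2$, we have, uniformly over metrics and over $P_0,\dots,P_J$,
$$EV_j/n\le(1+o(1))\sigma^2.\tag{4}$$

**Lemma A.2.** *Assume Conditions 1 and 2 and $\ell=o(D)$. For typical segments, every realizable report satisfies*
$$\omega\ge1-(1+o(1))\frac R{\sigma\sqrt{2\ell}}-o(1).\tag{5}$$
*If also $\mathcal R(\widehat\mu)\le(1+o(1))\sigma^2$, then*
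$$R\ge\big(1-q-\sqrt{1-\rho}-o(1)\big)\,\sigma\sqrt{2\ell}.\tag{6}$$

**Proof.** *Truncated likelihood ratios.* The likelihood ratio of the observed data under $P_j$ relative to $P_0$ is
$$L_j=\prod_{i\le D}(1+\theta_ia_{ij}).$$
Here $\theta_i=\delta$ on $\mathcal C$, $\theta_i=-\delta\rho/(1-\rho)$ on $S\setminus\mathcal C$, and $\theta_i=0$ off $S$. Under $P_0$ the vector $\theta$ is independent of $a$, and $E_0(\theta_i^2\mid i\in S)=s^2/(qD)$.

For $|x|\le1$ and $0<\lambda<1$,
$$\tfrac12\{(1+x)^{1+\lambda}+(1-x)^{1+\lambda}\}\le1+\tfrac12\lambda(1+\lambda)x^2+x^4,$$
because the even binomial coefficients are nonnegative and sum to $2^\lambda\le2$. Write $E_a$ for expectation over the signs. Averaging over $a$, then $y$, then $S$ by Hoeffding's comparison, we get
$$E_aE_0L_j^{1+\lambda}\le\exp\big\{s^2\big(\tfrac12\lambda(1+\lambda)+O(\delta^2)\big)\big\}.$$
Put $T=\exp\{(1+3\lambda)s^2/2\}$ and $W_j=\min(L_j,T)$. Then
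$$E_a(1-E_0W_j)\le T^{-\lambda}E_aE_0L_j^{1+\lambda}\le e^{-(1-o(1))\lambda^2s^2}\to0,$$
and $DT/J=e^{-\lambda\ell/(1+4\lambda)}\to0$.

*Averaging over splits.* Let $\psi_i=J^{-1}\sum_jW_ja_{ij}$, and let $\overline\psi_i=E_a\psi_i$ with $\theta$ held fixed. Write $L_j=L'(1+\theta_ia_{ij})$, where $L'$ is independent of $a_{ij}$ and $E_aL'=1$. Then
$$\overline\psi_i=\tfrac12E_a\big[\min\{L'(1+\theta_i),T\}-\min\{L'(1-\theta_i),T\}\big]\le(\theta_i)_+=\delta\,\mathbb 1(i\in\mathcal C).\tag{7}$$
Pairwise independence and $W_j^2\le TL_j$ give $E_aE_0\|\psi-\overline\psi\|^2\le DT/J$. By Markov's inequality and Condition 2, typical segments satisfy
$$\frac1J\sum_jE_0W_j\to1,\qquad E_0\|\psi-\overline\psi\|^2\to0,\qquad\|J^{-1}aa^\top-I\|\to0.\tag{8}$$
None of these quantities involves the report. Fix such matrices from now on.

*The report must respond.* Put $\alpha_j=N^{-1}\sum_ia_{ij}$. Under $P_j$, the target $\mu_j$ has mean $s\sigma+\rho\alpha_j$ and standard deviation at most $\sqrt D/N$. Since $0\le W_j/L_j\le1$,
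$$E_0W_j\widehat\mu_j=E_j\big[(W_j/L_j)\widehat\mu_j\big]\ge s\sigma E_0W_j-R-\sqrt D/N-|\alpha_j| .$$
By (8), $J^{-1}\sum_j|\alpha_j|\le2\sqrt D/N=O(\sigma)$. Averaging over $j$ and using $s\to\infty$,
$$E_0\langle w,\psi\rangle\ge(1-o(1))s\sigma-R.\tag{9}$$

*Nonnegativity limits the response.* By (8),
$$\mathcal R(\widehat\mu)=(1+o(1))E_0\|w-y/N\|^2,\tag{10}$$
so $(E_0\|w\|^2)^{1/2}\le2R+O(\sigma)$. Since $w\ge0$, (7) gives $\langle w,\overline\psi\rangle\le\delta w(\mathcal C)$. Applying Cauchy–Schwarz to $\langle w,\psi-\overline\psi\rangle$,
$$E_0\langle w,\psi\rangle\le\delta E_0w(\mathcal C)+o(R+\sigma)=\omega s\sigma+o(R+\sigma).$$
Together with (9), this proves (5).

Finally, Cauchy–Schwarz gives
$$E_0\|w-y/N\|^2\ge\frac{\{E_0\sum_{i\in\mathcal C}(w_i-1/N)\}^2}{E_0|\mathcal C|}=\frac{(\omega-q)^2\sigma^2}{1-\rho}.$$
Under the additional hypothesis, (10) then yields $\omega\le q+\sqrt{1-\rho}+o(1)$. Combining this with (5) proves (6). ∎

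The last lemma is a vector-valued form of the argument in [5].

**Lemma A.3.** *Let $\mathcal K\subset[-1,1]^M$ be compact and convex. In round $t$ a forecaster sees $g_t\in[-1,1]^M$, chooses $h_t\in\mathcal K$, and then sees $y_t\in\mathcal K$. There is a rule such that, for every sequence, horizon and coordinate $j$,*
$$\sum_t\big\{(y_{tj}-h_{tj})^2-(y_{tj}-g_{tj})^2\big\}\le2\log M .$$

**Proof.** For scalars put
$$\phi(y,h,g)=\exp\{\tfrac12(y-h)^2-\tfrac12(y-g)^2\}=\exp\{(g-h)(y-h)-\tfrac12(g-h)^2\}.$$
This is convex in $y$, so on $[-1,1]$ it lies below its chord. By Hoeffding's lemma the chord is at most one at $y=h$. Hence $\phi\le1+c(h,g)(y-h)$, where the chord's slope $c$ is continuous.

Let $p_j$ be the product of the past values of $\phi$ in coordinate $j$. Choose $h_t\in\mathcal K$ to maximize $\sum_jp_j\int_0^{h_j}c(x,g_{tj})\,dx$. The first-order condition gives
$$\sum_jp_j\,c(h_{tj},g_{tj})(y_j-h_{tj})\le0\quad\text{for all }y\in\mathcal K .$$
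Thus $\sum_jp_j$ never increases from its initial value $M$. Taking logarithms in $p_j\le M$ finishes the proof. ∎

### A.1 Proof of Theorem 3.1

**Location of the weights.** By (1) and (5), $E_0w_k(\mathcal C_k)\ge\rho-o(1)$ in every arm. The total weight is the reported overall retention, whose expectation is $\rho+o(1)$ by (1). Therefore
$$E_0w_k(\mathcal C_k)=\rho+o(1),\qquad E_0w_k(\mathcal C_k^c)=o(1).\tag{11}$$

**Orthogonality.** Write $\tau=\sum_kc_k\mu_k$, and define
$$e=\sum_kc_k\{w_k-y(k)/N\},\qquad \overline e=\sum_kc_k\{\mathbb 1_{\mathcal C_k}/n_k-y(k)/N\}.$$
By (8), $\mathcal R(\widehat\tau)=(1+o(1))E_0\|e\|^2$ and $\mathcal R(\overline\tau)=(1+o(1))E_0\|\overline e\|^2$.

Let $b$ be the conditional mean of $\overline e$ under $P_0$ given the observed data. Its entries are uniformly $O(1/N)$. On $\mathcal C_k$ they all equal the nonrandom number
$$b^{(k)}=c_k(1/n_k-1/N)-\rho\sum_{k'\ne k}c_{k'}/N .$$
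The vector $w_k-\mathbb 1_{\mathcal C_k}/n_k$ depends only on the observed data and auxiliary randomness. Since $w_k\ge0$, (11) gives
$$E_0\langle w_k-\mathbb 1_{\mathcal C_k}/n_k,\overline e\rangle=b^{(k)}\{E_0w_k(\mathcal C_k)-\rho\}+O(1/N)\,E_0w_k(\mathcal C_k^c)=o(1/N).$$
Consequently,
$$E_0\|e\|^2=E_0\|\overline e\|^2+E_0\|e-\overline e\|^2+o(1/N).\tag{12}$$

**Comparison with CUPED.** Put $Q=\sum_kc_k^2(1/n_k-1/N)$, which is of order $1/N$. Direct calculation gives
$$E_0\|\overline e\|^2=\rho(1-\rho)Q+\rho^2\Big\{\sum_k\frac{c_k^2}{n_k}-\frac{(\sum_kc_k)^2}N\Big\}\ge\rho Q$$
for both kinds of target. With (12), this proves (2).

CUPED with coefficient $\rho$ has error
$$\sum_ia_{ij}\sum_kc_k\,(y_i(k)-\rho)\,\{\mathbb 1(i\in S_k)/n_k-1/N\}.$$
Its mean square under $P_0$ is exactly $\rho(1-\rho)Q$. Its group means are unbiased with variance $O(1/N)$ in every population, so it satisfies (1). ∎

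### A.2 Proof of Theorem 3.2

**Effective weights.** Let $x_i\in\{\pm1\}^d$ be the attributes of user $i$, so that $a_{i,uv}=x_{iu}x_{iv}$. Fix an arm. Arrange its reported contrasts in a symmetric $d\times d$ matrix $B$, with the reported overall retention $\widehat\mu_0\in[0,1]$ on the diagonal. Realizability implies $B\succeq0$.

Define $w_i=x_i^\top Bx_i/d^2\in[0,1]$. Case (a) of Lemma A.1, applied to the attribute matrix, shows that $\|\sum_ix_ix_i^\top\|=(1+o(1))d$ for typical segments. Since $\operatorname{tr}B=d\widehat\mu_0$,
$$\sum_iw_i\le(1+o(1))\widehat\mu_0,\qquad\Big|w_i-\frac1J\sum_{j=1}^Ja_{ij}\widehat\mu_j\Big|\le\frac1{d-1}.\tag{13}$$

**Linearization.** Define $\sigma$, $\delta$ and $\theta$ as before, but with $s^2=c\log N$ for a small constant $c>0$. Let $L_j^\pm=\prod_i(1\pm\theta_ia_{ij})$ be the likelihood ratios for the alternatives $\pm\delta$. Put
$$\varphi_j=\tfrac12(L_j^+-L_j^-)-\sum_i\theta_ia_{ij}=\sum_{|I|\ge3,\ |I|\text{ odd}}\ \prod_{i\in I}\theta_ia_{ij}.$$
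Let $\Phi$ be the symmetric matrix with entries $\varphi_{uv}$ and zero diagonal. In the expansion of $\operatorname{tr}\Phi^4$, a cycle through four distinct attributes has $E_a$-expectation
$$\sum_{|I|\ge3,\ |I|\text{ odd}}\ \prod_{i\in I}\theta_i^4=O(s^{12}/N^3).$$
There are at most $2d^3$ other cycles. Since $\sum_i\theta_i^2\le Cs^2$, each contributes at most $E_a\varphi_j^4\le Ce^{Cs^2}\le CN^{1/2}$ for small $c$. Hence $E_a\|\Phi\|^4/d^4=O(N^{-5/2})$ for every $\theta$. For typical segments it follows that
$$E_0\Big|\frac1J\sum_j\varphi_j\widehat\mu_j\Big|=\frac{E_0|\operatorname{tr}(\Phi B)|}{d(d-1)}\le\frac{E_0\|\Phi\|}{d-1}=o(N^{-1/2}).$$

**Conclusion.** The mean of $\mu_j$ differs by $2\rho\delta$ between the two alternatives, and the report's bias is $o(\delta)$. Thus $E_0[\widehat\mu_j(L_j^+-L_j^-)/2]=(\rho+o(1))\delta$, uniformly in $j$. Averaging over $j$ and using the last display and (13),
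$$(\rho-o(1))\delta\le E_0\sum_i\theta_iw_i\le\delta E_0w(\mathcal C).$$
With the first part of (13), this proves (11) for the effective weights, and hence (12).

Let $\varepsilon\in\mathbb R^J$ be the error of $\widehat\tau$. By Lemma A.1, $J^{-1}\|\varepsilon\|^2\ge(1-o(1))\|J^{-1}a\varepsilon\|^2$. By the same lemma and (13), $\|J^{-1}a\varepsilon-e\|=o(N^{-1/2})$ uniformly in the data. So (2) follows from (12). ∎

### A.3 Proof of Theorem 4.1

**Necessity.** Suppose that, along a subsequence, $M\ge cN$ and $\eta=\max(\Delta_{\rm real},1/N)\to0$. Take
$$J=\min(M-1,N),\qquad D=\lceil N\sqrt\eta\rceil .$$
Use independent signs, and pad the retention dashboard with zero metrics. Then $J/D\to\infty$ and $\ell\le\log N=o(D)$.

By the definition of $\Delta_{\rm real}$, some realizable report has $\operatorname{mse}(\widehat\mu_j)\le v_j+2\eta/N$ for every population and metric. Here $\eta/N=o(\sigma^2)$. By (4), both $R^2$ and $\mathcal R(\widehat\mu)$ are at most $(1+o(1))\sigma^2$. If $\sqrt{1-\rho}<1-\lim q$, this contradicts (6), since $\ell\to\infty$.

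**Construction.** Now let $M/N\to0$ and fix an arm. Orthonormalize the centered covariates to obtain vectors $z_i$, of dimension at most $M$, with $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=NI$. Put $\beta_j=N^{-1}\sum_iz_iY_{ij}$, so that $\|\beta_j\|\le1$. The oracle estimator
$$\widetilde\mu_j=\overline Y_{S,j}-\beta_j^\top\overline z_S$$
is unbiased with variance at most $v_j$. It suffices to approximate it to $o(N^{-1/2})$ in $L^2$.

Let $\gamma=(M/N)^{1/4}$. Split $S$ at random into a set $A$ of size $m=\lceil\gamma n\rceil$ and a set $B$ of size $b=n-m$. Given $A$, draw a uniform $b$-subset $B'$ of $A^c$, independently of $B$. Match $B\setminus B'$ to $B'\setminus B$ uniformly at random, in pairs $(i_l,i_l')$. With independent centered Gaussians $g_l$ scaled so that $E|g_l|=1$, put
$$\zeta=b^{-1}\sum_l|g_l|\,(z_{i_l'}-z_{i_l}).$$
Then $E(\zeta\mid A,B)=\overline z_{A^c}-\overline z_B$. Given $A$ and the unordered pairs, the orientations of the pairs are independent and uniform. So $\zeta$ is conditionally centered Gaussian, with covariance at most $(4N/b^2)I\preceq(C/N)I$.

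Let $[x]_t$ denote truncation to $[-t,t]$, with $t=m/(2n)$. Define
$$u_i=E\big([z_i^\top\zeta]_t\mid A,B\big),\qquad\widehat\mu=\overline Y_S+\frac1m\sum_{i\in A}u_i(Y_i-\overline Y_A).$$
Users in $B$ have weight $1/n$. User $i\in A$ has weight $1/n+(u_i-\overline u_A)/m\ge0$, and the weights sum to one. By symmetry $E(u_i\mid A)=0$, so the report is unbiased.

**Approximation.** Let $\widehat\beta_j=m^{-1}\sum_{i\in A}(Y_{ij}-\overline Y_{A,j})z_i$ and
$$F(\zeta)=m^{-1}\sum_{i\in A}(Y_{ij}-\overline Y_{A,j})\big(z_i^\top\zeta-[z_i^\top\zeta]_t\big).$$
Then
$$\widehat\mu_j-\widetilde\mu_j=(\widehat\beta_j-\beta_j)^\top(\overline z_{A^c}-\overline z_B)+\beta_j^\top\Big\{\frac mn(\overline z_A-\overline z_B)-\frac m{N-m}\overline z_A\Big\}-E(F\mid A,B).$$

We have $E\|\widehat\beta_j-\beta_j\|^2\le4M/m$. Given $A$, the vector $\overline z_{A^c}-\overline z_B$ is centered with covariance at most $(C/N)I$. So the first term has mean square at most $CM/(mN)$. The second has mean square at most $C\gamma/N$.

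For the third term, $F$ is odd and Lipschitz. From $\|\sum_ix_iz_i\|^2\le N\sum_ix_i^2$ we get
$$\|\nabla F\|^2\le\frac{4N}{m^2}\,\#\{i\in A:|z_i^\top\zeta|>t\}.$$
By Chebyshev's inequality, the expected count is at most $CmM/(Nt^2)$. The Gaussian Poincaré inequality states that $\operatorname{var}F\le\|\Gamma\|\,E\|\nabla F\|^2$ for covariance $\Gamma$. Applied conditionally, it gives $EF^2\le CM/(N^2\gamma^3)$. Altogether,
$$NE(\widehat\mu_j-\widetilde\mu_j)^2\le C\Big(\gamma+\frac M{N\gamma^3}\Big)=2C\gamma\to0 .\qquad∎$$

### A.4 Proof of Theorem 5.1

**Necessity.** Suppose $\log_2M\ge cN$ along a subsequence, with $0<c\le1$, and put $D=\lfloor cN\rfloor$. Index metrics by subsets $I$ of $\{1,\dots,D\}$, padding with zeros. Take $X_{iI}=\mathbb 1(i\in I)$, $\mathcal Y=\{0,X_1,\dots,X_N\}$ and $Y_i=y_iX_i$ with binary $y_i$.

In any such population, the metric of $I=\{i\le D:y_i=1\}$ equals its covariate, and the metric of its complement is zero. Both have benchmark variance zero, and they sum to overall retention. So an additive report with excess at most $\eta/N$ estimates overall retention with mean squared error at most $4\eta/N$ in every such population.

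If the $y_i$ are fair coins, the unobserved users give a Bayes risk of $(1-q)D/(4N^2)$. Hence $\Delta_{\rm add}\ge(1-q)D/(16N)$, which does not tend to zero.

**Coherent predictions.** Now let $\log M=o(N)$ and $m=\lceil N\epsilon_N\rceil$. In each arm choose two disjoint random pilot sets of size $m$.

Standardize each covariate over the platform to obtain $\widetilde X_{ij}$, taking zero for a constant covariate. Let $\widehat\alpha_j$ and $\widehat\beta_j$ be the first pilot's means of $Y_{ij}$ and $Y_{ij}\widetilde X_{ij}$. They are unbiased for the population regression coefficients, with variance at most $1/m$ each. So the truncated predictions $G_{ij}=[\widehat\alpha_j+\widehat\beta_j\widetilde X_{ij}]_1$ satisfy
$$E\,N^{-1}\sum_i(Y_{ij}-G_{ij})^2\le V_j+2/m .$$

Run the rule of Lemma A.3 through the second pilot in random order, with $\mathcal K=\operatorname{conv}\mathcal Y$. Let $h_t(i)$ be the forecast it would issue in round $t$ on input $G_i$, and put $H_i=m^{-1}\sum_th_t(i)\in\mathcal K$. Given this arm's past, the next pilot user is within total variation $2m/N$ of uniform on the platform. Taking expectations in Lemma A.3 and using Jensen's inequality,
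$$E\,N^{-1}\sum_i(Y_{ij}-H_{ij})^2\le V_j+\frac{2+2\log M}m+\frac{Cm}N\le V_j+C\epsilon_N.\tag{14}$$

**The report.** Let $U$ be the set of users in no pilot, and let $B_k=S_k\cap U$. Report
$$Z_k=\overline Y_{B_k}-\overline H_{B_k}+\overline H_U,$$
using the predictions of arm $k$. This is an affine combination of points of $\mathcal K$, so it is additive.

Given all pilots, the sets $B_k$ form a completely randomized experiment on $U$ with fixed predictions. The conditional mean of $Z_k$ is $\overline Y_U(k)$. This has expectation $\mu_k$ and coordinatewise variance $O(m/N^2)$.

Let $s_{kj}^2$ be the finite-population variance of the residuals $Y_{ij}(k)-H_{ij}$ on $U$. The conditional variance of $Z_{kj}$ is $(1/|B_k|-1/|U|)s_{kj}^2$. By Neyman's bound, that of $Z_{kj}-Z_{k'j}$ is at most $s_{kj}^2/|B_k|+s_{k'j}^2/|B_{k'}|$. By (14), $Es_{kj}^2\le V_{kj}+C\epsilon_N$. Both claimed bounds follow from the law of total variance. ∎

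### A.5 Proof of Theorem 6.1

**Lower bound.** Take the retention dashboard with $D=N$, $J=M-1$ and typical independent signs. By (3) and (4),
$$\mathcal R(\widehat\mu)\le(1+o(1))\sigma^2,\qquad R^2\le(1+o(1))\Lambda\sigma^2 .$$
For $\rho$ close to one, (6) gives
$$\Lambda\ge2\big(1-q-\sqrt{1-\rho}-o(1)\big)^2\log(M/N).$$
Choosing $\rho$ close enough to one proves the claim.

**Upper bound.** We project onto the realizable points of a confidence box, similarly to the max-fitting step discussed in [1]. Fix an arm and let $Z$ be the report of Section A.4. Let $Q_j$ and $\widehat Q_j$ be the means of $(Y_{ij}-H_{ij})^2$ over $U$ and over $B$, respectively. Put $x=\log M+\sqrt{\log M}$.

By the Hoeffding and Bernstein inequalities, outside an event $\mathcal E$ of probability at most $Ce^{-\sqrt{\log M}}$, every $j$ satisfies
$$|\widehat Q_j-Q_j|\le C\sqrt{\frac xN},\qquad|Z_j-\overline Y_{U,j}|\le\sqrt{\frac{2Q_jx}{|B|}}+\frac{Cx}N,\qquad|\overline Y_{U,j}-\mu_j|\le\frac{C\sqrt{mx}}N .$$
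Define the observable widths
$$t_j=\sqrt{\frac{2x\,(\widehat Q_j+C\sqrt{x/N})}{|B|}}+\frac{C(x+\sqrt{mx})}N .$$
They always satisfy $t_j^2\le Cx/N$. By (14), $Et_j^2\le2\log M\,(V_j+o(1))/n$.

Let $\widehat\mu$ be the Euclidean projection of $Z$ onto the convex set
$$\{z\in\operatorname{conv}\mathcal Y:\ |z_j-Z_j|\le t_j\text{ for all }j\},$$
and let it be $\overline Y_S$ if that set is empty. This report is realizable. In either case,
$$|\widehat\mu_j-\mu_j|\le t_j+|Z_j-\mu_j|+|\overline Y_{S,j}-\mu_j|.\tag{15}$$
The last two terms have fourth moments $O(N^{-2})$ by Hoeffding's inequality. Since $\log M\to\infty$, this proves the second part of (3).

Outside $\mathcal E$ the convex set contains $\mu$, so $\|\widehat\mu-\mu\|\le\|Z-\mu\|$. By (15), the event $\mathcal E$ contributes at most
$$CN^{-1}\big\{xP(\mathcal E)+P(\mathcal E)^{1/2}\big\}=o(1/N)$$
to each mean squared error. Theorem 5.1 now gives the first part of (3). ∎
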